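# Approximation schemes and lower bounds for minimum ball cover under a density constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how the complexity of *minimum ball cover* depends on the radius. The input consists of $n$ weighted balls of possibly different radii, all at most $r$ ($r\ge1$), and $m$ points in $\mathbb R^d$ with at most $k$ points in any unit cube. For fixed $d\ge2$, a cover within a factor $1+\epsilon$ of the minimum weight is computed in $2^{O(k(r/\epsilon)^{d-1})}(m+n)^{O(1)}$ time. For $d\ge3$, assuming Gap-ETH, the exponent is optimal jointly in $k$, $r$ and $\epsilon$, even without weights, once $r$ and $1/\epsilon$ exceed suitable constants. For constant $k$, the threshold radius for a polynomial time approximation scheme is then of order $(\log m)^{1/(d-1)}$. For $d\ge3$, assuming ETH, the power $d-1$ of $r$ cannot be lowered even for points with integer coordinates. These lower bounds use incongruent balls. For congruent balls and $d\ge4$, they hold with $d-2$ in place of $d-1$.

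**Keywords** Minimum ball cover · Approximation scheme · Density constraint · Integer points · Exponential time hypothesis

## 1 Introduction

Let $\mathcal B$ be a set of $n$ closed balls and $\mathcal P$ a set of $m$ points in $\mathbb R^d$. The *minimum ball cover* problem asks for a subset of $\mathcal B$, of least cardinality or least weight, whose union contains $\mathcal P$.

Liao and Hu (2009) gave approximation schemes for the planar problem under two assumptions. The points are sparse, either because they have integer coordinates or because a unit square contains a bounded number of them. The radii are bounded by a constant $r$. Their argument only counts points in a growing region, so it extends to every fixed dimension.

In the plane, both assumptions later proved unnecessary for the unweighted problem. In three dimensions the unrestricted problem is APX-hard. Since scaling makes any point set sparse, the real restriction is the bound on $r$. In a wireless network, this is the transmission range measured in units of the spacing between nodes. This paper asks *how fast $r$ may grow before polynomial time approximation schemes cease to exist*.

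### 1.1 Related work

Local search gives a polynomial time approximation scheme (PTAS) for unweighted disk cover (Mustafa and Ray 2010; Aschner et al. 2013). Li and Jin (2015) gave one for weighted congruent disks. Chan and Grant (2014) proved APX-hardness for congruent balls in $\mathbb R^3$, with no restriction on density.

For sparse points, the shifting strategy (Hochbaum and Maass 1985) can be combined with dynamic programming over slabs, in the manner of Hunt et al. (1998). Recording which points of a slab of thickness $2r$ are covered gives the exponent $O(kr^d/\epsilon^{d-1})$.

The closest work on thresholds is that of Har-Peled and Quanrud (2017), who restrict the density $\rho$ of the *objects*. They obtain an $n^{O(\rho^{(d+1)/d}/\epsilon^d)}$ time scheme for unweighted covering and exclude a PTAS for polylogarithmic $\rho$ under ETH. Here the balls may overlap arbitrarily. Lower bounds on the dependence of shifting schemes on $\epsilon$ are due to Marx (2007) and Cáceres et al. (2026). To our knowledge, the dependence on the radius for sparse points has not been determined before.

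Two of the ideas below have precedents in the work of Erickson (2003) on Delaunay triangulations. He bounds the surface area of a union of large balls by means of disjoint inward segments, and he builds complex triangulations from points on cylinders. The reductions also use classical permutation routing (Beneš 1965; Baudet and Stevenson 1978).

### 1.2 Summary of results

The dimension $d$ is fixed throughout, and hidden constants may depend on it.

- For $d\ge2$, weighted instances of density $k$ in a cube of side $N$ are solved exactly in $2^{O(kN^{d-1})}(m+n)^{O(1)}$ time, whatever the radii (Theorem 2). For radii at most $r$, this gives an approximation scheme with exponent $O(k(r/\epsilon)^{d-1})$, saving a factor $r$ over the slab method (Theorem 3).
- For $d\ge3$ and incongruent balls, this exponent is optimal under Gap-ETH, however its growth is divided among $k$, $r$ and $1/\epsilon$ (Theorem 6).
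- For $d\ge3$, incongruent balls and integer points, ETH excludes an approximation scheme with exponent $O_\epsilon(r^{d-1-\delta})$ for any $\delta>0$ (Theorem 9).

Corollary 10 gives the resulting thresholds for a PTAS. Corollary 11 gives weaker bounds for congruent balls. No lower bound is claimed in the plane.

### 1.3 Paper organization

Sect. 2 fixes the terminology and states the known results that are used. Sect. 3 gives the algorithm and Sect. 4 the lower bounds. Sect. 5 lists the remaining questions.

## 2 Preliminaries

### 2.1 Notations and definitions

Write $D=d-1$. The last coordinate of a point is its *height*, and the other $D$ coordinates are *horizontal*. For vectors, $|\cdot|$ is the Euclidean norm, and $e_1=(1,0,\dots,0)$. A point set has *density* $k$ if every translate of $[0,1)^d$ contains at most $k$ of its points. Sets of integer points have density 1.

ETH asserts that, for some $c>0$, 3SAT on $\nu$ variables cannot be decided in $O(2^{c\nu})$ time. Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017) asserts the same for distinguishing satisfiable formulas with $O(\nu)$ clauses from those in which every assignment violates some fixed fraction of the clauses.

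### 2.2 Problem formulation

**Density constrained minimum ball cover problem:** The input is a point set $\mathcal P$ of density $k$ and a set $\mathcal B$ of balls that covers it. The radii are at most $r$, where $r\ge1$, and the weights are nonnegative. All data are rational. A subset of $\mathcal B$ of least weight that covers $\mathcal P$ is sought.

**Integer minimum ball cover problem:** This is the special case $\mathcal P\subset\mathbb Z^d$.

An instance is *unweighted* if all weights equal 1.

### 2.3 Known results

There are gap-preserving reductions of linear size from 3SAT to vertex cover in graphs of maximum degree three (Papadimitriou and Yannakakis 1991; Alimonti and Kann 2000). They give the first fact below. Together with sparsification (Impagliazzo et al. 2001) and quasi-linear PCPs (Dinur 2007), they give the second. Both concern graphs with $\nu$ vertices and maximum degree three.

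**(H1)** Under Gap-ETH, there are $\gamma,\eta>0$ such that minimum vertex cover cannot be $(1+\gamma)$-approximated in $O(2^{\eta\nu})$ time.

**(H2)** Under ETH, there is $\gamma>0$ such that, for every $0<\theta<1$, it cannot be $(1+\gamma)$-approximated in $2^{O(\nu^{1-\theta})}$ time.

The following two decompositions can be computed in polynomial time.

**(R1)** Every permutation of a product of $q$ finite sets is a composition of $2q-1$ permutations, each of which alters just one specified coordinate (Beneš 1965; Annexstein and Baumslag 1990).

**(R2)** Every permutation of a row of $L$ blocks of equal size can be performed in $L+1$ rounds. A round permutes elements within the block pairs $(1,2),(3,4),\dots$ or within $(2,3),(4,5),\dots$, and within any unpaired end block. This is odd-even transposition sorting of blocks (Baudet and Stevenson 1978).

## 3 The algorithm

The balls of an optimal cover are considered in the order of the heights of their centers. A horizontal hyperplane may be crossed by many balls of many sizes. Nevertheless, the progress of the sweep is described by a region whose boundary is about as large as a cross-section of the instance. All such regions can be listed in advance, and an optimal cover is then a shortest path.

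### 3.1 The exact algorithm in a cube

Suppose that $\mathcal P\subset[0,N)^d$, where $N$ is a power of two. Divide this cube into half-open unit cells. A cell is *mixed* for a set if it meets both the set and its complement.

**Lemma 1** *Let $U$ be a finite union of balls whose centers have height at most $t$. Among the cells lying entirely at height at least $t$, only $O(N^{d-1})$ are mixed for $U$.*

*Proof* For each such mixed cell $C$, choose a point $x\in C$ lying in a ball $B$ of the union. Let $c$ be the center of $B$ and put $y=x-c$. The *type* of $C$ is a vector $v$ with $v_d=2d$ and, for $i<d$, with $v_i\in\{-1,1\}$ and $v_iy_i\ge0$.

Let $j\ge1$ be an integer such that $C-jv$ also lies at height at least $t$. We claim that $C-jv\subset B$. Take $x'\in C-jv$ and put $a=x-x'$, so that $|a_i-jv_i|<1$ for all $i$. For $i<d$ we have $a_iy_i\ge0$ and $|a_i|\le2j$. Moreover $(2d-1)j\le a_d\le y_d$, where the second inequality follows from $x'_d\ge t\ge c_d$. Hence
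$$|x'-c|^2-|x-c|^2=\sum_i a_i(a_i-2y_i)\le4(d-1)j^2-(2d-1)^2j^2\le0,$$
which proves the claim.

Thus two mixed cells of type $v$ never differ by a nonzero integer multiple of $v$. The cells of the cube fall into at most $\sum_i|v_i|N^{d-1}\le3dN^{d-1}$ classes modulo $\mathbb Zv$, and there are $2^{d-1}$ types. □

Let $B_1,\dots,B_s$ be an optimal cover, sorted by the heights $z_1\le\dots\le z_s$ of the centers. Choose $t_0\le z_1\le t_1\le\dots\le z_s\le t_s$, and define

- $U_i=B_1\cup\dots\cup B_i$ and $V_i=B_{i+1}\cup\dots\cup B_s$;
- $Y_i=\{x\in U_i:x_d\ge t_i\}\cup\{x\notin V_i:x_d<t_i\}$;
- $X_i=\mathcal P\cap Y_i$.

Since the balls cover $\mathcal P$, we have $\mathcal P\setminus V_i\subset X_i\subset U_i$. In particular, $X_0=\emptyset$ and $X_s=\mathcal P$. Furthermore,
$$X_i\subset X_{i-1}\cup B_i.\tag{1}$$
To see this, let $p\in X_i\setminus B_i$. If $p_d\ge t_i$, then $p\in U_{i-1}$ and $p_d\ge t_{i-1}$. If $p_d<t_i$, then $p\notin V_i\cup B_i=V_{i-1}$. In both cases $p\in X_{i-1}$.

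Next we show that each $X_i$ has a short description. Apply Lemma 1 to $U_i$ and, after reflection, to $V_i$. At most one layer of cells meets height $t_i$, so $O(N^{d-1})$ unit cells are mixed for $Y_i$. Lemma 1 makes no assumption on the radii. By scaling, therefore, $O((N/2^j)^{d-1})$ dyadic cells of side $2^j$ are mixed for $Y_i$.

Build a quadtree by subdividing every mixed cell of side greater than 1. Summing over $j$ shows that it has at most $c_dN^{d-1}$ nodes, for a constant $c_d$.

Let $\mathcal F$ consist of all subsets of $\mathcal P$ obtained as follows. Choose a quadtree with at most $c_dN^{d-1}$ nodes and no cell smaller than a unit cell. Take any subset of the points in each unit leaf, and all or none of the points in each larger leaf. The tree is specified by one bit per node, and each leaf needs at most $k$ further bits. So $\mathcal F$ can be enumerated from $2^{O(kN^{d-1})}$ descriptions, and it contains every $X_i$.

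Form a directed graph on $\mathcal F$ with an arc $X\to X'$, of length the weight of $B$, whenever $X'\subset X\cup B$. The balls along any path from $\emptyset$ to $\mathcal P$ form a cover. By (1), an optimal cover gives such a path. A shortest path therefore solves the problem. Rounding $N$ up to a power of two gives the following.

**Theorem 2** *Let $d\ge2$ and $N\ge1$. If $\mathcal P\subset[0,N)^d$ has density $k$, then a minimum weight cover by given balls of arbitrary radii can be computed in $2^{O(kN^{d-1})}(m+n)^{O(1)}$ time.*

### 3.2 The approximation scheme

Take the least powers of two $R\ge2r$ and $L\ge d2^d/\epsilon$. For $j=0,\dots,L-1$, partition space into half-open cubes of side $RL$, with a corner at $jR(1,\dots,1)$. Solve each nonempty cube by Theorem 2 and take the union of the solutions. Return the best of these $L$ covers.

Along each axis, a ball is cut for at most one value of $j$. It thus meets a single cube for all but $d$ values of $j$, and it never meets more than $2^d$ cubes. The balls of an optimal cover that meet a cube cover the points in that cube. The average weight of the $L$ covers is therefore at most $1+d2^d/L\le1+\epsilon$ times the optimum.

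**Theorem 3** *For $d\ge2$ and $0<\epsilon\le1$, the density constrained minimum ball cover problem has a $(1+\epsilon)$-approximation algorithm running in $2^{O(k(r/\epsilon)^{d-1})}(m+n)^{O(1)}$ time.*

## 4 The lower bounds

From now on $d\ge3$. Each edge of a graph will be represented by a chain of balls. The chains must be short to preserve an approximation gap, and tightly packed to keep the radius small.

### 4.1 The main reduction

A *wire* of length $\ell$ is a sequence of $\ell+1$ points. A *wiring* is a family of wires whose points are all distinct, together with one ball for each pair of consecutive points of a wire. That ball must contain the pair and no other point of any wire.

Let $\Gamma\subset\mathbb Z^D$ be a finite union of translates of $\{0,1,2,3\}^D$ by vectors of $4\mathbb Z^D$. Its elements are called *sites*. For spacings $0<\lambda\le\sigma$, put
$$\phi(a)=(\lambda a_1,\sigma a_2,\dots,\sigma a_D).$$
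A *router* of length $\ell$ for a permutation $\pi$ of $\Gamma$ is a wiring with one wire of length $\ell$ for each $a\in\Gamma$, such that for some $T>4\lambda$:

- the wire of $a$ starts at height 0, within $\lambda/20$ of $(\phi(a),0)$;
- it ends at height $T$, within $\lambda/20$ of $(\phi(\pi(a)),T)$;
- all other points have heights in $(2\lambda,T-2\lambda)$;
- the balls meet height $T$ only in the last points of the wires.

**Lemma 4** *Let $G=(V,E)$ have $\nu$ vertices and maximum degree three, and let $|\Gamma|\ge2\cdot4^D\nu$. One can compute a permutation $\pi$ of $\Gamma$ such that any router of length $\ell$ for $\pi$ yields an unweighted ball cover instance with the following property. Every $(1+\epsilon)$-approximate cover gives a $(1+(3\ell+4)\epsilon)$-approximate vertex cover of $G$.*

*Besides parts of the router, the instance uses only balls of radius at most $3\lambda/2$ and points $(\phi(b),T)$ at sites $b$ where no retained wire ends. All steps take polynomial time.*

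*Proof* At least $2\nu\ge\max(|V|,|E|)$ sites are congruent to $e_1$ modulo 4. Assign distinct such sites $a_u$ to the vertices, and distinct such sites $b_e$ to the edges. The incidences at a vertex $u$ start from distinct sites among $a_u-e_1,a_u,a_u+e_1$. The two incidences of an edge $e$ end at $b_e-e_1$ and $b_e+e_1$. Extend this assignment to a permutation $\pi$. From the router, retain only these $2|E|$ wires and their balls.

For each vertex $u$, add a *vertex ball* with center $(\phi(a_u),0)$ and radius $3\lambda/2$. It contains exactly the first points of the wires of $u$. For each edge $e$, add the point $(\phi(b_e),T)$, which lies in no ball of the router. Add also two balls with centers $(\phi(b_e)\pm\lambda e_1/2,T)$ and radius $3\lambda/5$. Each contains exactly the new point and the last point of one wire of $e$.

Every edge is now a path of $2\ell+3$ points, with one ball for each consecutive pair. The two ends of the path lie in the vertex balls of the endpoints of the edge. Covering the $2\ell+1$ inner points takes at least $\ell+1$ balls of the path. If one of the two vertex balls is chosen, $\ell+1$ path balls suffice for the whole path. Otherwise $\ell+2$ are needed.

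Given a cover of size $S$, take the vertices whose balls were chosen and add an endpoint of every edge they miss. This vertex cover has size at most $S-(\ell+1)|E|$. It follows that the optimum is $\mathrm{vc}(G)+(\ell+1)|E|$, where $\mathrm{vc}(G)$ is the vertex cover number. The stated ratio follows from $|E|\le3\,\mathrm{vc}(G)$. □

### 4.2 Density constrained points

The first router passes its wires through a row of cylinders. Write a point as $(x,y,z)$, where $x$ is any one horizontal coordinate, $y\in\mathbb R^{d-2}$ collects the others, and $z$ is the height. Cut the $x$-axis into consecutive open intervals of length $\Delta$.

**Lemma 5** *Suppose that each wire is to go from $(x,y,-3\Delta/4)$ to $(x',y,3\Delta/4)$, with $x$ and $x'$ in the same interval, and that different wires have different $y$. Then there is a wiring of length 3 that does so, with radii at most $3\Delta/8$. Its balls lie in the slab $|z|\le3\Delta/4$ and touch its boundary only at the prescribed points.*

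*Proof* For each interval, with midpoint $o$, take the solid cylinder $(x-o)^2+z^2\le(\Delta/4)^2$. These cylinders are disjoint.

Consider a wire in this interval and put $\xi=x-o$. Its first ball has radius $\rho=\Delta/4+\xi^2/(2\Delta)\le3\Delta/8$ and center $(x,y,\rho-3\Delta/4)$. It touches the bottom hyperplane at the first point of the wire and misses the top hyperplane.

The distance from its center to the axis of the cylinder is $(\xi^2+\Delta^2)/(2\Delta)=\rho+\Delta/4$. All other axes are farther away. The ball therefore meets the union of the cylinders in the single point
$$(o,y,0)+\frac{\Delta}{4}\cdot\frac{(2\Delta\xi,\;0,\;\xi^2-\Delta^2)}{\xi^2+\Delta^2}.\tag{2}$$
This point has negative height and is the second point of the wire. The mirror construction, applied to $x'$, gives the third ball and the third point. Every wire point lies on a bounding hyperplane or on the surface of a cylinder, so these two balls contain no unwanted point.

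The second ball has center $(o,y,0)$ and radius $\Delta/4$. It contains the second and third points of the wire. It lies inside its cylinder and meets the surface only in points with the same $y$, so it contains no point of another wire. □

Let $k,s,L$ be positive integers. Put
$$\sigma=10,\qquad\lambda=10/k,\qquad\Delta=80s,$$
$$\Gamma=\{0,\dots,4ksL-1\}\times\{0,\dots,4sL-1\}^{D-1}.$$
Every axis-parallel row of $\phi(\Gamma)$ consists of $L$ blocks of length $\Delta/2$. By (R1) and (R2), any permutation of $\Gamma$ takes $(2D-1)(L+1)$ rounds, each of which moves the wires along one axis within intervals of length $\Delta$.

Give the wires distinct rational offsets $\theta\in(0,\lambda/(20d))$, evenly spaced. When a wire occupies site $a$, place it at $\phi(a)+\theta(1,\dots,1)$. The wires then avoid the endpoints of the intervals, and any two of them differ in every horizontal coordinate. Since $d\ge3$, Lemma 5 applies to every round. Stacking the slabs gives a router of length $\ell=3(2D-1)(L+1)$, with rational coordinates and radii at most $30s$.

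It remains to check the density. The points form layers of three kinds: those on a bounding hyperplane, the second points of a round, and the third points of a round. By (2), different layers are at least $3\Delta/10$ apart in height, so a unit cube meets at most one layer.

The $x$-coordinate of (2), as a function of $x$, has derivative
$$\frac{\Delta^2(\Delta^2-\xi^2)}{2(\xi^2+\Delta^2)^2}\ge\frac6{25}>\frac15,$$
and it jumps upward between intervals. Hence, if two points of a layer lie in one unit cube, their wires differ by less than 5 in every coordinate on the corresponding hyperplane. Their sites then agree in coordinates $2,\dots,D$ and differ by less than $k$ in the first. The points added in Lemma 4 occupy unused sites and obey the same bound. The density is therefore $k$.

Lemma 4 applies when $k(sL)^D\ge2\nu$, and $3\ell+4\le36dL$. With $\gamma$ from (H1) and $\epsilon_0=\gamma/(36d)$, a $(1+\epsilon_0/L)$-approximate ball cover gives a $(1+\gamma)$-approximate vertex cover. This proves the matching lower bound.

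**Theorem 6** *Let $d\ge3$ and assume Gap-ETH. There is $\epsilon_0>0$ with the following property. Let $k,s,L$ be any positive integer functions of $\nu$, computable in $\nu^{O(1)}$ time, with $2\nu\le k(sL)^{d-1}=O(\nu)$. Put $r=30s$ and $\epsilon=\epsilon_0/L$. Then unweighted instances of density $k$, with incongruent balls of radii at most $r$, cannot be $(1+\epsilon)$-approximated in*
$$2^{o(k(r/\epsilon)^{d-1})}(m+n)^{O(1)}$$
*time. In particular, any one of $k$, $r$ and $1/\epsilon$ may be the only parameter that grows.*

### 4.3 Integer points

The cylinder construction does not survive rounding, since it relies on exact tangencies and tiny offsets. For integer points, the cylinders are replaced by flat facets with small rational slopes. Such a facet contains many integer points, but it can only translate a bundle of wires rigidly. Arbitrary permutations are recovered by using bundles of several sizes.

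Points are now written $(x,z)$ with $x\in\mathbb R^D$, and $\lambda=\sigma$ is a large integer.

A *lens* is a finite family of triples $(p_i,u_i,\kappa_i)\in\mathbb Z^D\times\mathbb Z^D\times\mathbb Q$. It is said to send $p_i$ to $p_i+u_i$. Put $f_i(y)=\langle u_i,y\rangle-\kappa_i$. For an integer $h\ge10$ and $0<\tau\le1$, the lens has *size* $h$ and *tolerance* $\tau$ if $|p_i|,|u_i|\le h/10$, $|\kappa_i|\le h^2/100$, and
$$f_i(y)\ge f_j(y)+\tfrac14\quad\text{whenever }j\ne i\text{ and }|y-p_i|\le\tau.\tag{3}$$

A *configuration* places the wires at distinct points of $\sigma\mathbb Z^D$. A *move* leads from one configuration to another. It has a size $h$, a tolerance $\tau$ and a *scale* $s$, which is a positive multiple of $\sigma$, and it has the following form.

- The wires are divided into groups. Each group has an origin $o\in\mathbb Z^D$ and its own lens of size $h$ and tolerance $\tau$.
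- Different origins are at least $2sh$ apart.
- Each wire of a group lies within $\tau s/2$ of some $o+sp_i$ and is translated by $su_i$.

A move performed backwards is an *inverse move*.

**Lemma 7** *Suppose that $J\ge1$ moves and inverse moves take the wire at $\sigma a$ to $\sigma\pi(a)$ for every $a\in\Gamma$, and that each satisfies $\sigma\ge100dh^3/\tau$. Then $\pi$ has a router of length $3J-1$ whose points lie in $\mathbb Z^d$ and whose radii are at most the largest value of $sh$.*

*Proof* We first realize one move in the slab $0\le z\le H$, where $H=sh$. Consider one group and translate its origin to 0. Put $t_i=u_i/h$ and $Q_i=h^2+|u_i|^2\le2h^2$. Let $\alpha_i$ be a multiple of $Q_i$ nearest to $H/4+s\kappa_i/h$, and define $\rho_i(x)=\alpha_i-\langle t_i,x\rangle$. Then
$$\Bigl|\rho_i(x)-\frac H4+\frac sh f_i(x/s)\Bigr|\le h^2.\tag{4}$$

*The points.* Consider a wire with index $i$. Shift its position to a point $x\in hQ_i\mathbb Z^D$. Use a shift in $[1,2h^3]^D$ if the move has an odd number in the sequence, and one in $[-2h^3,-1]^D$ otherwise. The shift has length at most $\sigma\tau/50$. Thus different wires remain distinct, and $|x/s-p_i|\le\tau$.

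Put $\rho=\rho_i(x)$, which is a multiple of $Q_i$. By (3) and (4),
$$\rho_j(x)-\rho\ge\frac s{4h}-2h^2>0\qquad(j\ne i).\tag{5}$$
Also $|f_i(x/s)|\le3h^2/100$ and $h^2\le H/100$, so $0.21H\le\rho\le0.29H$.

The three points of the wire are $(x,0)$, the *middle point*
$$\mu=(x,0)+\frac{2\rho}{1+|t_i|^2}(t_i,1)=(x,0)+\frac{2\rho h}{Q_i}(u_i,h),$$
and $(x+su_i,H)$. All three are integer points. The height of $\mu$ lies between $H/3$ and $2H/3$.

*The balls.* Consider the unit vector
$$\mathbf n_i=\frac{(2t_i,\;1-|t_i|^2)}{1+|t_i|^2}.$$
The lower ball has center $(x,\rho)$ and radius $\rho$. Its boundary contains $(x,0)$ and $\mu=(x,\rho)+\rho\mathbf n_i$. The upper ball has radius $\rho'=(1+|t_i|^2)H/2-\rho$ and center
$$\mu+\rho'\mathbf n_i=(x+su_i,\;H-\rho').$$
Both radii lie in $[0.2H,0.3H]$. Each ball therefore lies in the slab and touches its boundary only at the corresponding end of the wire. The horizontal distance of any point of either ball from the origin is at most $H/5+H/10+0.3H<H$. Balls of different groups are thus disjoint.

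*No other middle point is covered.* Define
$$F_j(y,z)=2\langle t_j,y\rangle+(1-|t_j|^2)z-2\alpha_j.$$
Its gradient is $(1+|t_j|^2)\mathbf n_j$, so its maximum on the lower ball is $2(\rho-\rho_j(x))$. By (5), this is negative for $j\ne i$. For $j=i$ it is zero and is attained only at $\mu$. Consequently, every middle point of the group satisfies $F_j\le0$ for all $j$, with equality exactly at its own index.

Wires with the same index $i$ have distinct middle points, since projecting along $(t_i,1)$ recovers their first points. It follows that the lower ball contains no middle point of another wire. On the upper ball, $F_i$ is positive except at $\mu$, so the same holds there.

*Stacking.* Reflect the slab for an inverse move, and stack the $J$ slabs. On a hyperplane shared by two slabs, each wire has two points within $\sigma/50$ of its position in the configuration. They are distinct because their shifts have opposite signs. Join them by a ball of radius $\sigma/10$ centered at that position. This ball contains no other point, since positions are at least $\sigma$ apart and $H/3>2\sigma$. The result is a router of length $2J+(J-1)$. □

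Only two kinds of lenses are needed.

*Scaling lenses.* Let $R\ge1$ and $\Lambda\ge2$ be integers, and let $A$ be a set of integer vectors of norm at most $R$. For $a\in A$, put $p_a=a$, $u_a=(\Lambda-1)a$ and $\kappa_a=(\Lambda-1)|a|^2/2$. If $|y-a|\le1/4$ and $a'\ne a$, then
$$f_a(y)-f_{a'}(y)=\tfrac12(\Lambda-1)\bigl(|y-a'|^2-|y-a|^2\bigr)\ge\tfrac14.$$
This lens sends $a$ to $\Lambda a$, with size $10\Lambda R$ and tolerance $1/4$.

*Line lenses.* Let $v\in\mathbb Z^D$ and $p_i=iv$ for $0\le i<M$. Let the $u_i$ be any integer vectors for which $\omega_i=\langle u_i,v\rangle$ is strictly increasing. Put $\kappa_0=0$ and $\kappa_i=\kappa_{i-1}+(\omega_i-\omega_{i-1})(i-\frac12)$. Then
$$f_j(p_i)-f_{j-1}(p_i)=(\omega_j-\omega_{j-1})\bigl(i-j+\tfrac12\bigr).$$
Hence $f_i(p_i)\ge f_j(p_i)+\frac12$ for all $j\ne i$. A size $h$ polynomial in $M$, $|v|$ and $\max|u_i|$ suffices. Moving $y$ by $1/h$ changes $f_i-f_j$ by at most $1/5$, so the lens has tolerance $1/h$.

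**Lemma 8** *Let $W\ge2$. Every permutation $\psi$ of $A=\{0,\dots,W-1\}^D$ is a composition of six lenses and inverse lenses, all of size $h$ and tolerance $1/h$ for some $h=W^{O(1)}$.*

*Proof* Let $v^\pm=(\pm1,W,\dots,W^{D-1})$ and $\Lambda=|v^+|^2+1$. For $a\in A$, put
$$i=\langle v^+,a\rangle,\qquad j=\langle v^-,\psi(a)\rangle+W-1.$$
Each of $i$ and $j$ runs bijectively over $\{0,\dots,W^D-1\}$. Since $D\ge2$, we can define
$$z_a=\Lambda\bigl(W(i-j),\;i+j,\;0,\dots,0\bigr).$$
Then $\langle z_a,v^+\rangle=2\Lambda Wi$ and $\langle z_a,v^-\rangle=2\Lambda Wj$. Consider
$$a\ \longrightarrow\ \Lambda a\ \longleftarrow\ iv^+\ \longrightarrow\ z_a\ \longleftarrow\ jv^-\ \longrightarrow\ \Lambda\psi(a)\ \longleftarrow\ \psi(a).$$
The two outer arrows are scaling lenses. For the four inner arrows, the values of $\omega$ are, in order,
$$i,\qquad(2\Lambda W-\Lambda+1)\,i,\qquad(2\Lambda W-\Lambda+1)\,j,\qquad j-\Lambda(W-1).$$
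Each is strictly increasing in its index, so these arrows are line lenses. All six maps are injective, and all the numbers involved are $W^{O(1)}$. □

The moves are now assembled. Fix an integer $q\ge2$. Let $b$ be a positive multiple of 4, and put
$$\beta=20db,\qquad\Sigma=\{0,\dots,b-1\}^D,\qquad\Gamma=\Bigl\{\sum_{j=0}^{q-1}\beta^jy_j:\ y_j\in\Sigma\Bigr\}.$$
This is a valid set of $b^{qD}$ sites. Choose an integer $g\ge2$, depending only on $d$, such that Lemma 8 holds for $W=\beta^2$ with $h=\beta^g$. Let $\sigma=100d\beta^{4g}$.

A position $\sigma\sum_j\beta^jy_j$ is said to have *digit* $y_j\in\Sigma$ in *place* $j$. Each wire carries $q$ digits, in the same places for all wires. The other places are *blank* and hold zero. The places below $j$ contribute a vector of length at most
$$\sigma\beta^j\cdot db/\beta=\sigma\beta^j/20.\tag{6}$$

*Sliding a digit.* If place $j+1$ is blank, the digit in place $j$ can be transferred there by one move. Take $s=\sigma\beta^j$. Group the wires by the places above $j+1$, and let the contribution of those places be the origin. Use the scaling lens on $\Sigma$ with $\Lambda=\beta$ and $R=db$, which has size $h=\beta^2/2$. The origins are at least $s\beta^2=2sh$ apart. By (6), every wire is within $s/20<\tau s/2$ of its point $o+sp_i$. The inverse move slides the digit back.

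*Changing two adjacent digits.* Suppose that the digits occupy places $0,\dots,q-1$. Any permutation of $\Sigma^2$, which may depend on the higher digits, can be applied to digits $j$ and $j+1$ in $O(q)$ moves, as follows.

First slide the higher digits up by $2g$ places, and then the two chosen digits up by $g$ places. The pair now has $g$ blank places on either side. With $s=\sigma\beta^{j+g}$, each position has the form $o+sa+y$. Here $o$ is the contribution of the higher digits, $a\in\{0,\dots,\beta^2-1\}^D$ encodes the pair, and $|y|\le s\beta^{-g}/20$ by (6). Different origins are at least $s\beta^{g+2}$ apart.

In each group, extend the desired permutation to $\{0,\dots,\beta^2-1\}^D$ and apply Lemma 8. Its six steps leave $o$ and $y$ unchanged, so they are valid moves and inverse moves of size $\beta^g$ and tolerance $\beta^{-g}$. Finally, slide all digits back.

*Arbitrary permutations.* By (R1), a permutation of $\Gamma\cong\Sigma^q$ is a composition of $2q-1$ permutations, each altering one digit in a way that depends on the others. To perform one of them, bring that digit to place 0 by adjacent swaps, alter it there, and swap it back. Each of these steps changes two adjacent digits as above.

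Altogether $O(q^3)$ moves are used. Each satisfies $\sigma\ge100dh^3/\tau$ and $sh\le\sigma\beta^{q+3g}$. Lemma 7 therefore gives an integer router of length $O(q^3)$, with radii at most $100d\beta^{q+7g}$.

For a graph on $\nu$ vertices, take the least admissible $b$ with $b^{qD}\ge2\cdot4^D\nu$. For fixed $q$, Lemma 4 produces in polynomial time an instance with integer points and
$$r=O\bigl(\nu^{(1+7g/q)/D}\bigr).\tag{7}$$
For some $\epsilon=\Omega(\gamma/q^3)$, a $(1+\epsilon)$-approximation of this instance gives a $(1+\gamma)$-approximate vertex cover. Given $0<\delta<1$, choose $q$ so large that $(1+7g/q)(D-\delta)<D$. Then $r^{D-\delta}=O(\nu^{1-\theta})$ for some $\theta>0$, and (H2) gives the following theorem.

**Theorem 9** *Let $d\ge3$ and assume ETH. For every $0<\delta<1$ there is $\epsilon>0$ such that unweighted integer minimum ball cover, with incongruent balls of radii at most $r$, cannot be $(1+\epsilon)$-approximated in $2^{O(r^{d-1-\delta})}(m+n)^{O(1)}$ time.*

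### 4.4 Extensions

Let the density be constant and let the bound on the radii be a function $r(m)$ of the number of points. If $r(m)=O((\log m)^{1/D})$, Theorem 3 is a PTAS.

For the converse, take many distant integer translates of a hard instance. A $(1+\epsilon)$-approximate cover of their union is $(1+\epsilon)$-approximate on at least one copy.

Suppose first that $r(m)/(\log m)^{1/D}\to\infty$. Use the instance of Sect. 4.2 with $k=L=1$ and $s=\lceil(2\nu)^{1/D}\rceil$, and take $\lceil2^{\alpha\nu}\rceil$ copies. For any fixed $\alpha>0$ and all large $\nu$, the radii are at most $r(m)$. If $\alpha$ is small enough, a polynomial time algorithm runs on this input in $O(2^{\eta\nu})$ time. By (H1), it cannot achieve the ratio $1+\epsilon_0$.

Suppose next that the points must be integer and that $r(m)\ge(\log m)^{1/D+\delta}$. Choose $q$ and $\theta>0$ with $(1+7g/q)/D<(1-\theta)(1/D+\delta)$. Take $\lceil2^{\nu^{1-\theta}}\rceil$ copies of the instance of Sect. 4.3. By (7), the radii are at most $r(m)$ for large $\nu$, and a PTAS would contradict (H2).

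**Corollary 10** *Fix $d\ge3$ and $k\ge1$, and allow incongruent balls of radii at most $r(m)$.*

1. *If $r(m)=O((\log m)^{1/(d-1)})$, the weighted problem of density $k$ has a PTAS.*
2. *If $r(m)=\omega((\log m)^{1/(d-1)})$, then under Gap-ETH the unweighted problem of density $k$ has none.*
3. *If $r(m)\ge(\log m)^{1/(d-1)+\delta}$ for some fixed $\delta>0$, then under ETH the unweighted integer problem has none.*

Congruent balls can imitate incongruent ones at the cost of one dimension. Place a $(d-1)$-dimensional instance in the hyperplane $z=0$ of $\mathbb R^d$, and let $r$ exceed all its radii by at least 1. Replace a ball with center $c$ and radius $\rho$ by the ball of radius $r$ centered at $(c,\sqrt{r^2-\rho^2})$. The covered points and the density are unchanged. The balls are closed and the data are rational, so each center can be lowered slightly to a rational height of polynomial bit length without covering a new point.

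**Corollary 11** *For $d\ge4$ and congruent balls of radius $r$, Theorems 6 and 9 hold with $d-2$ in place of $d-1$, and with $r=31s$ in Theorem 6.*

## 5 Conclusion

For incongruent balls in every fixed dimension $d\ge3$, the exponent $k(r/\epsilon)^{d-1}$ is achievable for density constrained ball cover and is optimal under Gap-ETH. At constant density, the constant radius assumed by Liao and Hu can be relaxed to $O((\log m)^{1/(d-1)})$ and, under the same hypothesis, to no larger order.

Two gaps remain. For integer points, the power $d-1$ is optimal under ETH, but an exponent $o(r^{d-1})$ for each fixed $\epsilon$ has not been excluded. For congruent balls and $d\ge4$, the bounds here only place the best power of $r$ between $d-2$ and $d-1$, and for $d=3$ they give only the upper bound.
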